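\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Plurality in Spatial Voting Games beyond Majority Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely many voters located in a metric space must agree on one of its points. A point $p$ is a $\beta$-plurality point if there is no point $q$ such that $d(q,v)<\beta\cdot d(p,v)$ for a majority of the voters $v$. Filtser and Filtser showed that the threshold for the existence of such a point in every metric space lies between $\sqrt2-1$ and $\frac12$. Cookson, Deltl, and Oh recently proved that it equals $\frac12$.

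We ask what the threshold becomes when majority is replaced by another voting rule, such as an electoral college. Call a rule $k$-intersecting if every $k$ winning coalitions share a voter. For every $k\ge2$, we prove that the threshold for this class of rules is the positive root $b_k$ of
\[
(1+x^{\lfloor k/2\rfloor})(1+x^{\lceil k/2\rceil})=2 .
\]
That is, a $\beta$-plurality point always exists when $\beta<b_k$, and for each $\beta>b_k$ there is a finite metric space and a $k$-intersecting rule without one. In particular, $b_2=\sqrt2-1$ is the exact constant for rules with no two disjoint winning coalitions, and it is approached by iterated majority-of-three. In Euclidean space $\R^d$, for $2\le k\le d$, the threshold is $\sqrt{(k-1)(d+1)/(kd)}$.
\end{abstract}

\section{Introduction}
In the spatial model of voting, each possible decision is a point of a metric space, and each voter would like the decision to be close to her own location. Usually no decision is stable, because some majority prefers another one. Stability can be restored by giving the current decision an advantage, so that voters abandon it only for an alternative that is substantially closer.

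To be precise, let $V$ be a finite multiset of voters in a metric space $(X,d)$, and let $\beta\in(0,1]$. A voter $v$ \emph{supports} a challenger $q$ against $p$ if $d(q,v)<\beta\cdot d(p,v)$. The point $p$ is a \emph{$\beta$-plurality point} if no challenger is supported by more than half of the voters. This notion is due to Aronov, de Berg, Gudmundsson, and Horton~\cite{ABGH21}, who found that the best $\beta$ one can guarantee in the Euclidean plane is $\frac{\sqrt3}{2}$. For general metric spaces, Filtser and Filtser~\cite{FF25} proved a lower bound of $\sqrt2-1$ and an upper bound of $\frac12$. They conjectured that $\frac12$ is the truth, which Cookson, Deltl, and Oh~\cite{CDO26b} have confirmed.

Many bodies do not decide by a single majority vote. Some vote in districts whose delegates vote again, some have two chambers, and some require a supermajority. Each such rule is described by its family $\W$ of \emph{winning coalitions}, and $\beta$-plurality makes sense for all of them: no challenger should be supported by a winning coalition. We call a rule \emph{$k$-intersecting} if every $k$ winning coalitions have a voter in common. The case $k=2$ is the basic requirement that two disjoint groups cannot both win, and it includes every multi-tier majority system. Requiring more than a $1-\frac1k$ fraction of the votes gives an example for general $k$.

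Here the two known lower bounds behave differently. The proof of $\frac12$ in~\cite{CDO26b} depends on adding up the weights of voters. The proof of $\sqrt2-1$ in~\cite{FF25} needs only that two majorities intersect, so it carries over to every $2$-intersecting rule. Is $\sqrt2-1$ an artifact of that proof, or are there voting rules for which it is the right answer? More generally, how does the answer depend on $k$?

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Spaces} & \textbf{Rules} & \textbf{Threshold} & \textbf{Ref}\\ \hline\hline
All metric spaces & majority & $\frac12$ & \cite{FF25,CDO26b}\\ \hline
All metric spaces & $2$-intersecting & $\sqrt2-1$ & \cite{FF25}, Theorem~\ref{thm:upper}\\ \hline
All metric spaces & $k$-intersecting, $k\ge2$ & $b_k$ & Theorems~\ref{thm:lower} and~\ref{thm:upper}\\ \hline
$(\R^2,\|\cdot\|_2)$ & majority & $\frac{\sqrt3}{2}$ & \cite{ABGH21}\\ \hline
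$(\R^d,\|\cdot\|_2)$ & $k$-intersecting, $2\le k\le d$ & $\sqrt{\frac{(k-1)(d+1)}{kd}}$ & Theorem~\ref{thm:euclid}\\ \hline
\end{tabular}
\caption{Exact worst-case thresholds for the existence of a $\beta$-plurality point.}
\label{tbl:results}
\end{table}

\paragraph{Our contribution.}
For an integer $k\ge2$, let $b_k$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:bk}
x^{\lfloor k/2\rfloor}+x^{\lceil k/2\rceil}+x^k=1 .
\end{equation}
Thus $b_2=\sqrt2-1$, $b_3\approx0.544$, and $b_k=(\sqrt2-1)^{2/k}$ for even $k$. We prove that every $k$-intersecting rule, in every metric space, has a $\beta$-plurality point for all $\beta<b_k$ (Theorem~\ref{thm:lower}).

Our main result is that this is optimal for every $k$ (Theorem~\ref{thm:upper}). For each $\beta>b_k$ we construct a finite weighted graph and a $k$-intersecting rule under which every point is defeated. This includes the locations of the voters and the interior points of the edges. For $k=2$ the rule can be taken to be an indirect election in which every committee has three members and decides by majority. So the constant $\frac12$ does not survive indirect elections, and no argument based only on the intersection of majorities can improve on $\sqrt2-1$.

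We also determine the threshold in Euclidean space of every dimension (Theorem~\ref{thm:euclid}). That case is much shorter, as it reduces to a known Helly-type theorem. Table~\ref{tbl:results} lists the thresholds.

\paragraph{Related work.}
A family of winning coalitions is called a simple game, and its undefeated points for $\beta=1$ form its core. A game is $k$-intersecting exactly when its Nakamura number exceeds $k$. Nakamura~\cite{Nak79} showed that this condition characterizes the games whose core is always nonempty on $k$ alternatives. For continuous convex preferences on a compact convex set, it guarantees a nonempty core in dimension at most $k-1$~\cite{Gre79,Sch84,Str85}. Our results describe what the same condition guarantees, for distance-based preferences, when the number of alternatives or the dimension is too large for these theorems. We are not aware of an earlier study of $\beta$-plurality for general simple games.

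Kellerhals and Peters~\cite{KP26} identified $\beta$-plurality under majority with the single-center case of proportionally fair clustering under the Droop quota. In clustering, the factor $1+\sqrt2=1/b_2$ goes back to Chen, Fain, Lyu, and Munagala~\cite{CFLM19}. Cookson, Deltl, and Oh~\cite{CDO26a} showed that no factor below $2.1508$ can be guaranteed there, using instances in which some voters' locations may not be chosen. In our model every point may be chosen.

Our construction uses digraphs of Anbalagan et al.~\cite{AHL15}, which they obtained from a theorem of Haight~\cite{Hai73} in order to study approximate Nash equilibria. The geometry behind the Euclidean result belongs to the line of work on Jung's theorem. See Gr\"unbaum~\cite{Gru60} on dilating pairwise intersecting balls, Henk~\cite{Hen92} for a generalized Jung inequality with constants of the same form, and Adiprasito, B\'ar\'any, Mustafa, and Terpai~\cite{ABMT20} for the statement that we apply.

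\section{General Metric Spaces}\label{sec:metric}
We first fix the terminology. Voters that share a location are regarded as different members of $V$.

\begin{definition}
A \emph{rule} on a finite multiset $V$ in $(X,d)$ is a nonempty family $\W$ of subsets of $V$ that is closed under taking supersets. It is \emph{$k$-intersecting} if $S_1\cap\dots\cap S_k\ne\emptyset$ for all $S_1,\dots,S_k\in\W$, not necessarily distinct. For $\beta\in(0,1]$, a point $q$ \emph{$\beta$-defeats} $p$ if
\[
\{v\in V\mid d(q,v)<\beta\cdot d(p,v)\}\in\W .
\]
A \emph{$\beta$-plurality point} is a point of $X$ that is not $\beta$-defeated by any point of $X$.
\end{definition}

For $\W=\{S\mid |S|>|V|/2\}$ this is the definition used in~\cite{FF25}. A defeat remains a defeat when $\beta$ is increased.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $0<\beta<b_k$. In every metric space, every $k$-intersecting rule has a $\beta$-plurality point. In a compact space the same holds for $\beta=b_k$.
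\end{theorem}

The argument of~\cite{FF25} selects the center of a smallest ball containing half of the voters. We extend it in two ways. The ball has to contain only the intersection of several winning coalitions, and its center is allowed to be replaced a bounded number of times.

\begin{proof}
Let $\beta\le b_k$, $s=\lfloor k/2\rfloor$, and $t=\lceil k/2\rceil$. Call an intersection of $s$ winning coalitions a \emph{bloc}. Blocs are nonempty. Let $R_p$ be the smallest radius of a closed ball around $p$ that contains a bloc, and put
\[
\rho=\inf_{p\in X}R_p,\qquad \theta=\frac{\beta^t+\beta^k}{1-\beta^s}.
\]
By \eqref{eq:bk} we have $\theta\le1$, with strict inequality if $\beta<b_k$.

There is a point $p_0$ with $\theta R_{p_0}\le\rho$. This is clear if $\theta<1$ and $\rho>0$, and in the remaining cases the infimum is attained. Indeed, if $\rho=0$ then one of the finitely many blocs has diameter $0$, and $R_p$ vanishes at its location. If $X$ is compact, we use that $R_p$ is continuous in $p$.

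Suppose that there is no $\beta$-plurality point. Then there are points $p_1,\dots,p_t$ such that $p_i$ is supported against $p_{i-1}$ by a winning coalition $S_i$. Let $I$ be a bloc within distance $R_{p_0}$ of $p_0$. Since $s+t=k$, some voter $v$ belongs to $I\cap S_1\cap\dots\cap S_t$. She satisfies $d(p_i,v)\le\beta^iR_{p_0}$ for $0\le i\le t$, and hence
\[
d(p_{t-s},p_t)\le(\beta^{t-s}+\beta^t)R_{p_0}.
\]
Every voter $w$ in the bloc $S_{t-s+1}\cap\dots\cap S_t$ therefore satisfies
\[
d(p_t,w)<\beta^s d(p_{t-s},w)\le\beta^s d(p_t,w)+(\beta^t+\beta^k)R_{p_0}.
\]
This gives $R_{p_t}<\theta R_{p_0}\le\rho$, a contradiction.
\end{proof}

We turn to the matching upper bound. As in~\cite{FF25}, the \emph{continuous counterpart} $\tilde G$ of a connected weighted graph $G$ is obtained by replacing each edge with a segment of the same length, and taking the shortest path metric.

\begin{theorem}\label{thm:upper}
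Let $k\ge2$ and $b_k<\beta\le1$. There is a finite connected weighted graph $G$, a set of voters at vertices of $G$, and a $k$-intersecting rule, such that every point of $\tilde G$ is $\beta$-defeated by a vertex of $G$. Consequently, neither $\tilde G$ nor the finite metric space on the vertices of $G$ has a $\beta$-plurality point.
\end{theorem}

The difficulty is that the requirements are circular. Each point needs a challenger and a coalition supporting it. Each $k$ coalitions need a common voter. The location of this voter is a new point, which needs its own challenger. To end this process after finitely many steps, we map all points into a bounded set of \emph{states} in a finite-dimensional space, and let points with nearly equal states share a challenger. The coordinates of this space come from the following digraph.

\begin{fact}[{\cite[Theorem 4.4]{AHL15}}]\label{fact:digraph}
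For all positive integers $g$ and $m$, there is a finite digraph in which every directed cycle has length at least $g$, and every set $P$ of at most $m$ vertices is \emph{dominated}: some vertex has an arc to every member of $P$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $b=b_k$ and $\Delta=1-b^k$. We use the value of $b$ through the inequality
\begin{equation}\label{eq:key}
b^i+b^j\ge\Delta\qquad\text{for all integers } i,j\ge0 \text{ with } i+j\le k .
\end{equation}
To verify it we may take $j=k-i$. The function $b^i+b^{k-i}$ is convex in $i$ and symmetric about $k/2$. Its minimum over the integers is thus at $i=\lfloor k/2\rfloor$, where it equals $\Delta$ by \eqref{eq:bk}.

Choose $\eps>0$ and a positive integer $L$ such that
\begin{equation}\label{eq:eps}
b<\beta\left(1-\frac{2\eps}{b^k}\right)\qquad\text{and}\qquad b^L\le\eps .
\end{equation}
Let $H$ be given by Fact~\ref{fact:digraph} for $g=k+1$ and $m=kL$. We denote its vertex set by $A$, and call the members of $A$ \emph{labels}.

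\medskip\noindent\textbf{States.}
Let $Q$ be the cube of all vectors $x=(x_B)_{B\subseteq A}$ with coordinates in $[0,\Delta]$, one coordinate for each set of labels. In this section $\|\cdot\|$ is the maximum norm. A set $P\subseteq A$ is an \emph{$i$-support} of $x$ if $x_B\le b^i$ for every $B$ disjoint from $P$. A \emph{state} is a vector $x\in Q$ that has an $i$-support of size at most $ki$ for every integer $i\ge0$. For $i=0$ this holds automatically, and the zero vector is a state.

The states form a bounded set in a finite-dimensional space. Hence there is a finite set $N$ of states such that every state is within distance $\eps$ of a member of $N$. For each $y\in N$, fix an $L$-support $P_y$ of size at most $kL$, and a label $\ell(y)$ that dominates $P_y$. Define $\sigma(y)\in Q$ by
\[
\sigma(y)_B=
\begin{cases}
\min\{\Delta,\ b\,y_B+1-b\} & \text{if }\ell(y)\in B,\\
b\,y_B & \text{otherwise.}
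\end{cases}
\]
Informally, $\sigma(y)$ is the state of the challenger that defeats the points whose state is near $y$. Coordinate $B$ keeps a discounted count of the recent challenges whose label is in $B$.

\medskip\noindent\textbf{Types of voters.}
A \emph{type} is a nonempty set $T\subseteq N$ with $|T|\le k$. It lists the challenges that a voter is meant to support. Let $\ell(T)=\{\ell(y)\mid y\in T\}$. Let $r_T:T\to[0,1]$ be the solution of
\begin{equation}\label{eq:r}
r_T(y)=\min\Big\{1,\ \min_{x\in T}\big(b\cdot r_T(x)+\|\sigma(x)-y\|+\eps\big)\Big\}\qquad(y\in T).
\end{equation}
The right-hand side defines a $b$-contraction of $[0,1]^T$ in the maximum norm, so the solution exists and is unique. One may think of $r_T(y)$ as the distance of the voter from the current decision before challenge $y$, and of $b\cdot r_T(y)$ as her distance after it. The next lemma provides a position for such a voter.

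\begin{lemma}\label{lem:type}
The following hold for every type $T$.
\begin{enumerate}
\item $r_T(y)\ge b^k$ for all $y\in T$.
\item There is a vector $\xi^T\in Q$ such that $\|\xi^T-\sigma(y)\|\le b\cdot r_T(y)$ for all $y\in T$, and $\xi^T_B=0$ for every $B$ disjoint from $\ell(T)$.
\end{enumerate}
\end{lemma}

We complete the proof of the theorem first, and prove the lemma afterwards.

\medskip\noindent\textbf{The graph and the rule.}
The graph $G$ is bipartite. One side has a vertex $c_y$ for each $y\in N$. The other side has $k+1$ vertices for each type $T$, each occupied by one voter \emph{of type $T$}. A voter of type $T$ is joined to $c_y$, for every $y\in T$, by an edge of length $b\cdot r_T(y)>0$. Since $k\ge2$, any two vertices $c_x,c_y$ have a common neighbor, so $G$ is connected.

Let $S_y$ be the set of voters whose type contains $y$. A coalition is winning if, for some $y\in N$, it omits at most one member of $S_y$. This rule is $k$-intersecting. Indeed, if $k$ coalitions win by means of $y_1,\dots,y_k$, then together they omit at most $k$ of the $k+1$ voters of type $\{y_1,\dots,y_k\}$.

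\medskip\noindent\textbf{Every point has a state.}
Define $\Phi:\tilde G\to Q$ by sending $c_y$ to $\sigma(y)$, sending each voter of type $T$ to $\xi^T$, and interpolating linearly along the edges. By Lemma~\ref{lem:type}, $\Phi$ does not stretch any edge, so
\begin{equation}\label{eq:lip}
\|\Phi(p)-\Phi(p')\|\le d(p,p')\qquad\text{for all }p,p'\in\tilde G .
\end{equation}
We check that $\Phi(p)$ is always a state. It is a convex combination of $\xi^T$ and $\sigma(y)$ for some type $T$ and some $y\in T$. Given $i\ge1$, let $P$ be an $(i-1)$-support of $y$ with $|P|\le k(i-1)$. If $B$ is disjoint from $P\cup\ell(T)$, then $\xi^T_B=0$ and $\sigma(y)_B=b\,y_B\le b^i$. Hence $P\cup\ell(T)$ is an $i$-support of $\Phi(p)$, and its size is at most $ki$.

\medskip\noindent\textbf{Every point is defeated.}
Let $p\in\tilde G$, and choose $y\in N$ with $\|\Phi(p)-y\|\le\eps$. Call a voter $v$ \emph{exceptional} if $p=v$ or $p$ is interior to an edge incident to $v$. Since $G$ is bipartite, at most one voter is exceptional.

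Let $v\in S_y$ be a non-exceptional voter, of type $T$. A shortest path from $v$ to $p$ starts with an entire edge, leading to $c_x$ for some $x\in T$. Using \eqref{eq:lip}, then \eqref{eq:r}, and then the first part of Lemma~\ref{lem:type}, we get
\begin{align*}
d(p,v)=b\cdot r_T(x)+d(c_x,p)&\ge b\cdot r_T(x)+\|\sigma(x)-y\|-\eps\\
&\ge r_T(y)-2\eps\ \ge\ \left(1-\frac{2\eps}{b^k}\right)r_T(y).
\end{align*}
By \eqref{eq:eps}, it follows that $d(c_y,v)\le b\cdot r_T(y)<\beta\cdot d(p,v)$. Thus all but at most one member of $S_y$ support $c_y$, and $c_y$ $\beta$-defeats $p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:type}]
Fix $T$ and write $r=r_T$. For $y\in T$ and $B\subseteq A$, let
\[
\lo_B(y)=\sigma(y)_B-b\cdot r(y),\qquad \hi_B(y)=\sigma(y)_B+b\cdot r(y).
\]
The coordinate $\xi^T_B$ has to lie in all the intervals $[\lo_B(y),\hi_B(y)]$.

Call $y\in T$ a \emph{root} if $r(y)=1$. For every other $y$, choose an element $x$ attaining the inner minimum in \eqref{eq:r}, and call it the \emph{parent} of $y$. In this case $r(y)\ge b\cdot r(x)+|\sigma(x)_B-y_B|+\eps$ for every $B$, and so
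\begin{equation}\label{eq:parent}
r(y)\ge b\cdot r(x),\qquad y_B+r(y)\ge\hi_B(x)+\eps,\qquad y_B-r(y)\le\lo_B(x).
\end{equation}
The definition of $\sigma$ gives $b\,y_B\le\sigma(y)_B\le b\,y_B+(1-b)\mathbf 1_{\ell(y)\in B}$. Therefore, if $x$ is the parent of $y$,
\begin{equation}\label{eq:step}
\hi_B(y)\ge b\cdot\hi_B(x),\qquad \lo_B(y)\le b\cdot\lo_B(x)+(1-b)\mathbf 1_{\ell(y)\in B}.
\end{equation}
We rely on two claims, proved below. The first uses the girth of $H$, and the second uses \eqref{eq:key}.

\begin{claim}\label{clm:forest}
The parent relation has no cycle, including cycles of length one.
\end{claim}

Hence $T$ is a rooted forest. Give the roots depth $1$. By \eqref{eq:parent},
\begin{equation}\label{eq:depth}
b\cdot r(y)\ge b^{\,\mathrm{depth}(y)} .
\end{equation}
All depths are at most $k$, so the first part of the lemma follows.

\begin{claim}\label{clm:intervals}
$\lo_B(x)\le\hi_B(y)$ for all $x,y\in T$ and all $B\subseteq A$.
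\end{claim}

Set $\xi^T_B=\max\{0,\max_{x\in T}\lo_B(x)\}$, which lies in $[0,\Delta]$. By Claim~\ref{clm:intervals}, and since $\hi_B(y)\ge0$, we have $\lo_B(y)\le\xi^T_B\le\hi_B(y)$ for every $y\in T$. Thus $\|\xi^T-\sigma(y)\|\le b\cdot r(y)$.

Finally, let $B$ be disjoint from $\ell(T)$. A root $y$ has $\lo_B(y)=b(y_B-1)\le0$. By \eqref{eq:step}, the inequality $\lo_B\le0$ passes from parents to children, so $\xi^T_B=0$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:forest}]
Suppose that $y_1,\dots,y_n$ are distinct, where $1\le n\le k$, and that $y_i$ is the parent of $y_{i+1}$ for every $i$, where $y_{n+1}=y_1$. Let $B=\{\ell(y_1),\dots,\ell(y_n)\}$. Since $|B|\le k$, the subgraph of $H$ induced on $B$ has no directed cycle. So some label in $B$ has no arc to a member of $B$. After a cyclic shift of the indices, this label is $\ell(y_1)$. It has an arc to every member of $P_{y_1}$, so $B$ is disjoint from $P_{y_1}$, and $(y_1)_B\le b^L\le\eps$.

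Put $\delta=1-r(y_1)$, which is positive since $y_1$ is not a root, and put $h_i=(y_i)_B+r(y_i)$. Then
\[
1-\delta\le h_1\le1-\delta+\eps .
\]
Assume that $h_i\ge1-b^{i-1}\delta$ for some $1\le i\le n$, as is the case for $i=1$. Since $\ell(y_i)\in B$, there are two possibilities.
\begin{itemize}
\item If $\sigma(y_i)_B=b\,(y_i)_B+1-b$, then $\hi_B(y_i)=b\,h_i+1-b\ge1-b^i\delta$.
\item If $\sigma(y_i)_B=\Delta$, we use $r(y_i)\ge b^{i-1}(1-\delta)$, which follows from \eqref{eq:parent}. As $i\le k$, it gives $\hi_B(y_i)\ge1-b^k+b^i(1-\delta)\ge1-b^i\delta$.
\end{itemize}
In both cases \eqref{eq:parent} yields $h_{i+1}\ge1-b^i\delta+\eps$. By induction we reach $h_1=h_{n+1}\ge1-b^n\delta+\eps>1-\delta+\eps$, a contradiction.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:intervals}]
If $x$ and $y$ are in different trees, their depths sum to at most $k$. By \eqref{eq:depth} and \eqref{eq:key},
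\[
b\cdot r(x)+b\cdot r(y)\ge\Delta\ge\sigma(x)_B-\sigma(y)_B,
\]
which is the required inequality.

Otherwise, let $z$ be their lowest common ancestor, possibly $x$ or $y$ itself. Let $z$ have depth $a$, and let $x$ and $y$ have depths $a+i$ and $a+j$. Counting the elements on the two paths to the root gives $a+i+j\le k$. Iterating \eqref{eq:step} gives
\[
\lo_B(x)\le1-b^i+b^i\cdot\lo_B(z),\qquad \hi_B(y)\ge b^j\cdot\hi_B(z).
\]
Write $u=\sigma(z)_B\in[0,1]$. By \eqref{eq:depth}, $\lo_B(z)\le u-b^a$ and $\hi_B(z)\ge u+b^a$. Hence
\[
\lo_B(x)-\hi_B(y)\le(1-u)(1-b^i)+u(1-b^j)-b^{a+i}-b^{a+j}.
\]
Let $m=\max\{i,j\}$. The first two terms on the right sum to at most $1-b^m$. The larger of the exponents $a+i$ and $a+j$ is at most $k$, and the smaller is at most $k-m$. Therefore
\[
\lo_B(x)-\hi_B(y)\le1-b^m-b^k-b^{k-m}=\Delta-b^m-b^{k-m}\le0,
\]
again by \eqref{eq:key}.
\end{proof}

The rule constructed above is tailored to the graph, but it can be exchanged for a standard one. In the \emph{iterated $k$-of-$(k+1)$ rule}, the voters are the leaves of a complete $(k+1)$-ary tree. Given a coalition, a leaf approves if it belongs to the coalition, and an internal node approves if at least $k$ of its children do. The coalition wins if the root approves. All voters play the same role in this rule, and for $k=2$ it is iterated majority-of-three.

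\begin{lemma}\label{lem:tiers}
Iterated $k$-of-$(k+1)$ rules are $k$-intersecting. Conversely, given a $k$-intersecting rule on voters in $X$, one can place the voters of some iterated $k$-of-$(k+1)$ rule in $X$ so that every $\beta$-defeat under the given rule is also a $\beta$-defeat under the iterated rule.
\end{lemma}

This follows from a standard composition argument (see~\cite{BP75}, and~\cite{IK93} for $k=2$), which we recall in Appendix~\ref{app:tiers}. It shows that Theorem~\ref{thm:upper} holds for iterated $k$-of-$(k+1)$ rules, with several voters allowed at a vertex and with a number of tiers that depends on $k$ and $\beta$.

\section{Euclidean Space}
We now determine the threshold in $\R^d$, writing $\|\cdot\|$ for the Euclidean norm. When $k\ge d+1$, the classical theory already gives a $1$-plurality point. By Helly's theorem, some point $p$ lies in the convex hull of every winning coalition. The points strictly closer to $q$ than to $p$ form a convex set that avoids $p$, so they contain no winning coalition. It remains to treat $k\le d$.

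\begin{theorem}\label{thm:euclid}
Let $2\le k\le d$, and let $e_{k,d}=\sqrt{\frac{(k-1)(d+1)}{kd}}$. Every $k$-intersecting rule on voters in $\R^d$ has an $e_{k,d}$-plurality point. Some such rule has no $\beta$-plurality point for any $\beta\in(e_{k,d},1]$.
\end{theorem}

As in~\cite{FF25}, we describe challengers by their Apollonian balls. Let $\beta\in(0,1)$, and let $q$ and $o$ be related by $q-p=(1-\beta^2)(o-p)$. Expanding the squares gives
\[
\|v-q\|^2-\beta^2\|v-p\|^2=(1-\beta^2)\big(\|v-o\|^2-\beta^2\|o-p\|^2\big).
\]
This identity proves the following claim.

\begin{claim}\label{clm:ball}
For $\beta\in(0,1)$, a point $p$ is $\beta$-defeated by some point if and only if, for some $o\in\R^d$, the open ball of radius $\beta\|o-p\|$ around $o$ contains a winning coalition.
\end{claim}

The other ingredient is a Helly-type theorem.

\begin{fact}[{\cite[Theorem 5.1]{ABMT20}}]\label{fact:helly}
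Let $K_1,\dots,K_n\subseteq\R^d$ be convex sets, and let $2\le k\le n$. If every $k$ of them have a common point in the closed unit ball, then some point is within distance $\sqrt{\frac{n-k}{k(n-1)}}$ of each $K_i$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Write $e=e_{k,d}$, and note that $1-e^2=\frac{d+1-k}{kd}>0$.

\medskip\noindent\textbf{Existence.}
Consider all closed balls $B(o,r)$ with $r>0$ that contain a winning coalition. Every $k$ of them intersect. We show that the dilated balls $B(o,r/e)$ have a common point $p$. Such a point is an $e$-plurality point. Otherwise, by Claim~\ref{clm:ball} and the finiteness of $V$, one of our balls would have $r<e\|o-p\|$.

By compactness it suffices to treat finitely many balls $B(o_i,r_i)$. Translate so that the origin minimizes the function $x\mapsto\max_i\|x-o_i\|/r_i$, and let $\lambda$ be the minimum value. We need $\lambda\le1/e$, so assume $\lambda>1$. The origin is in the convex hull of the centers with $\|o_i\|=\lambda r_i$, since otherwise a small step would bring it closer to all of them. By Carath\'eodory's theorem, it is in the convex hull of $d+1$ such centers $o_0,\dots,o_d$, with repetitions allowed.

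Put $c=\sqrt{1-\lambda^{-2}}$ and $K_i=\{x\mid\langle x,o_i\rangle\ge c\|o_i\|\}$ for $0\le i\le d$. Every $v\in B(o_i,r_i)$ is nonzero and satisfies
\[
2\langle v,o_i\rangle\ge\|v\|^2+c^2\|o_i\|^2\ge2c\|v\|\|o_i\|,
\]
so $v/\|v\|\in K_i$. Hence every $k$ of these half-spaces contain a common unit vector. Fact~\ref{fact:helly}, with $n=d+1$, provides a point $z$ within distance $\sqrt{1-e^2}$ of each $K_i$. Some $i$ has $\langle z,o_i\rangle\le0$, and the distance from $z$ to this $K_i$ is at least $c$. Thus $c^2\le1-e^2$, which means $\lambda\le1/e$.

\medskip\noindent\textbf{Optimality.}
Let $u_0,\dots,u_d$ be unit vectors with $\langle u_i,u_j\rangle=-\frac1d$ for $i\ne j$. They are the vertices of a regular simplex, and their sum is zero. For each $k$-element set $T\subseteq\{0,\dots,d\}$, place a voter at $v_T=\frac1k\sum_{i\in T}u_i$. A coalition wins if it contains $S_i=\{v_T\mid i\in T\}$ for some $i$. This rule is $k$-intersecting.

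For $i\in T$ we have $\langle v_T,u_i\rangle=\frac1k\left(1-\frac{k-1}{d}\right)=1-e^2$. Averaging over $i\in T$ gives $\|v_T\|^2=1-e^2$, and so $\|v_T-u_i\|=e$. Given any $p\in\R^d$, choose $i$ with $\langle p,u_i\rangle\le0$, so that $\|u_i-p\|\ge1$. For $e<\beta<1$, the open ball of radius $\beta\|u_i-p\|$ around $u_i$ contains $S_i$, and $p$ is $\beta$-defeated by Claim~\ref{clm:ball}. The case $\beta=1$ follows by monotonicity.
\end{proof}

\noindent\textbf{Remark 1.}
For $k=2$ the threshold is $\sqrt{(d+1)/(2d)}$, which always exceeds $1/\sqrt2$. The existence statement applies in particular to majority, for which~\cite{ABGH21,FF25} give $\max\{1/\sqrt d,\,0.557\}$ when $d\ge3$. We do not claim that it is optimal for majority in these dimensions.

\medskip\noindent\textbf{Remark 2.}
In the plane, every $2$-intersecting rule has the same guarantee $\frac{\sqrt3}{2}$ as majority. In $\R^3$ this already fails for an electoral college with twelve voters. Take the points $v_T$ above for $d=3$ and $k=2$. For each of the four triples in $\{0,1,2,3\}$, form a district with one voter at $v_T$ for each of the three pairs $T$ in the triple. A coalition wins if it has a majority in at least three districts. The voters located in $S_i$ carry the three districts whose triple contains $i$. Hence there is no $\beta$-plurality point for $\beta>\sqrt{2/3}\approx0.816$.

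\section{Conclusion}
For $k$-intersecting rules, the threshold for the existence of a $\beta$-plurality point is $b_k$ in general metric spaces, and $e_{k,d}$ in $\R^d$ when $k\le d$. In particular, both bounds of~\cite{FF25} for general metric spaces turn out to be exact: $\frac12$ for direct majority elections~\cite{CDO26b}, and $\sqrt2-1$ for indirect ones with arbitrarily many tiers.

The examples in Theorem~\ref{thm:upper} are very large, and we do not know how many voters are needed to get below $\frac12$. We also do not know the role of the number of tiers. Two tiers reach the worst case in $\R^3$, whereas our construction for general metric spaces uses many.

\begin{question}
Suppose that a coalition wins when it has a strict majority in a strict majority of the districts. Is there a $\frac12$-plurality point in every metric space?
\end{question}

{\small
\begin{thebibliography}{ABMT20}

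\bibitem[ABGH21]{ABGH21}
B.~Aronov, M.~de Berg, J.~Gudmundsson, and M.~Horton.
On $\beta$-plurality points in spatial voting games.
\emph{ACM Transactions on Algorithms}, 17(3):24:1--24:21, 2021.

\bibitem[ABMT20]{ABMT20}
K.~Adiprasito, I.~B\'ar\'any, N.~H. Mustafa, and T.~Terpai.
Theorems of Carath\'eodory, Helly, and Tverberg without dimension.
\emph{Discrete \& Computational Geometry}, 64:233--258, 2020. Theorem numbers refer to arXiv:1806.08725.

\bibitem[AHL$^+$15]{AHL15}
Y.~Anbalagan, H.~Huang, S.~Lovett, S.~Norin, A.~Vetta, and H.~Wu.
Large supports are required for well-supported Nash equilibria.
In \emph{APPROX/RANDOM}, 2015. Theorem numbers refer to arXiv:1504.03602.

\bibitem[BP75]{BP75}
K.~A. Baker and A.~F. Pixley.
Polynomial interpolation and the Chinese remainder theorem for algebraic systems.
\emph{Mathematische Zeitschrift}, 143:165--174, 1975.

\bibitem[CDO26a]{CDO26a}
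B.~Cookson, E.~Deltl, and Y.~Oh.
Improved lower bounds for proportionally fair clustering.
arXiv:2606.07285, 2026.

\bibitem[CDO26b]{CDO26b}
B.~Cookson, E.~Deltl, and Y.~Oh.
Optimally selecting representative agents from a metric space.
arXiv:2608.29097, 2026.

\bibitem[CFLM19]{CFLM19}
X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala.
Proportionally fair clustering.
In \emph{ICML}, pages 1032--1041, 2019.

\bibitem[FF25]{FF25}
A.~Filtser and O.~Filtser.
Plurality in spatial voting games with constant $\beta$.
\emph{Discrete \& Computational Geometry}, 73(4):930--945, 2025. arXiv:2005.04799.

\bibitem[Gre79]{Gre79}
J.~Greenberg.
Consistent majority rules over compact sets of alternatives.
\emph{Econometrica}, 47:627--636, 1979.

\bibitem[Gr\"u60]{Gru60}
B.~Gr\"unbaum.
Some applications of expansion constants.
\emph{Pacific Journal of Mathematics}, 10(1):193--201, 1960.

\bibitem[Hai73]{Hai73}
J.~Haight.
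Difference covers which have small $k$-sums for any $k$.
\emph{Mathematika}, 20:109--118, 1973.

\bibitem[Hen92]{Hen92}
M.~Henk.
A generalization of Jung's theorem.
\emph{Geometriae Dedicata}, 42:235--240, 1992.

\bibitem[IK93]{IK93}
T.~Ibaraki and T.~Kameda.
A theory of coteries: mutual exclusion in distributed systems.
\emph{IEEE Transactions on Parallel and Distributed Systems}, 4(7):779--794, 1993.

\bibitem[KP26]{KP26}
L.~Kellerhals and J.~Peters.
Proportional clustering, the $\beta$-plurality problem, and metric distortion.
\emph{Operations Research Letters}, 67:107460, 2026.

\bibitem[Nak79]{Nak79}
K.~Nakamura.
The vetoers in a simple game with ordinal preferences.
\emph{International Journal of Game Theory}, 8:55--61, 1979.

\bibitem[Sch84]{Sch84}
N.~Schofield.
Social equilibrium and cycles on compact sets.
\emph{Journal of Economic Theory}, 33:59--71, 1984.

\bibitem[Str85]{Str85}
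J.~Strnad.
The structure of continuous-valued neutral monotonic social functions.
\emph{Social Choice and Welfare}, 2:181--195, 1985.

\end{thebibliography}
}

\appendix
\section{Proof of Lemma~\ref{lem:tiers}}\label{app:tiers}
\begin{proof}
Consider $k$ winning coalitions of an iterated $k$-of-$(k+1)$ rule. Under each of them, at most one child of the root fails to approve. Hence some child approves under all $k$. Repeating this down the tree, we reach a voter who belongs to all of them.

Conversely, list the winning coalitions of a $k$-intersecting rule on $V$ as $S_1,\dots,S_m$, with repetitions if needed to ensure $m\ge k$. We show by induction on $m$ that for any list in which every $k$ sets intersect, the leaves of the complete $(k+1)$-ary tree of height $m-k$ can be assigned to members of $V$ with the following property: for each $j$, the leaves assigned to members of $S_j$ form a winning coalition.

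For $m=k$, assign the single leaf to a voter in $S_1\cap\dots\cap S_k$. For $m>k$ and $1\le i\le k+1$, build the $i$-th subtree of the root from the list with $S_i$ deleted. Each $S_j$ makes all but at most one child of the root approve, so the root approves.

Now place every leaf at the location of the voter to whom it is assigned. If all members of $S_j$ support $q$ against $p$, then so do all leaves assigned to them, and these leaves form a winning coalition.
\end{proof}

\end{document}
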